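\documentclass[12pt,a4paper]{article}
\usepackage[hmargin=2.5cm,vmargin=3cm]{geometry}
\usepackage{amsmath,amsthm,amssymb,tikz}
\usepackage[colorlinks=true,linkcolor=blue,citecolor=blue]{hyperref}

\theoremstyle{plain}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{lemma}[theorem]{Lemma}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{example}[theorem]{Example}
\newtheorem{assumption}[theorem]{Assumption}

\DeclareMathOperator{\cav}{cav}
\DeclareMathOperator{\val}{val}
\DeclareMathOperator{\veto}{veto}
\DeclareMathOperator{\dist}{dist}
\newcommand{\E}{\mathbb{E}}
\newcommand{\Pp}{\mathbb{P}}
\newcommand{\cZ}{\mathcal{Z}}
\newcommand{\cE}{\mathcal{E}}
\newcommand{\bx}{\mathbf{x}}
\newcommand{\by}{\mathbf{y}}
\newcommand{\eps}{\varepsilon}

\title{All-or-Nothing Persuasion on Networks of Mediators}
\author{Claude}
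\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
A sender persuades one receiver through a directed acyclic network of mediators, who commit one after another to how they garble their messages. The state space is finite, the mediators' indirect utilities are continuous, and the sender's value is taken over approximate subgame perfect equilibria with vanishing error. We show that any finite signal can be split into two shares so that, however the shares are separately garbled, a Bayesian learns either the whole signal or nothing, up to an arbitrarily small error. Hence two routes in different components of the graph of mediators let the sender approximately implement any outcome that the mediators on these routes strictly prefer to silence. For two parallel copies of an arbitrary chain, her value is given by a linear program. When all mediators have the same utility, we find the value of every such network without dead ends. Apart from trivial cases, it is the one-mediator value if the sender's neighbors lie in one component, and the value of the linear program otherwise.
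\end{abstract}

\section{Introduction}

In Bayesian persuasion (Kamenica and Gentzkow~\cite{KG}), the informed party decides what the decision maker learns. If her messages have to be relayed, she shares this control with intermediaries, who can pool, blur, or drop what they receive. Arieli, Babichenko, and Sandomirskiy~\cite{ABS} determined the sender's value when the intermediaries form a chain. For one mediator, it is a concavification over those collections of beliefs that the mediator does not want to pool. For several mediators, it is given by a recursion over non-convex sets of belief distributions. They ask what happens on more general networks, and they doubt that an explicit answer exists.

A sender often has more than one way to reach a receiver. An engineer may report to the board through both a project manager and a department head, and an official may brief two newspapers. It is not clear that this helps when the intermediaries have the same interests. If the sender gives both of them the same report, one can stay silent while the other garbles it. If she gives a ciphertext to one and the key to the other, either can add noise, and a Bayesian receiver will still use whatever evidence survives.

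We show that a second route nevertheless reduces the mediators' power to a veto, and we identify the networks in which this happens. We keep the model of~\cite{ABS}, with one receiver, finitely many states, and continuous indirect utilities of the mediators, but we replace the chain by a directed acyclic graph. The sender's \emph{value} is the limit, as $\eta\to0$, of her best payoff in a subgame perfect $\eta$-equilibrium.

The results rest on a theorem about experiments. Any finite signal $Z$ can be encoded into two shares such that \emph{every} pair of garblings, one applied to each share, is close to an erasure: the receiver learns $Z$ with some probability that does not depend on $Z$, and otherwise keeps her prior (Theorem~\ref{th:aon}). The garblings may be chosen with full knowledge of the encoding, their outputs may be arbitrarily long, and the receiver shares no secret with the sender. The encoding can also be made to withstand any given number of bits of secret communication between the two garblers. For a fair bit and error $\eps$, shares of $O(\eps^{-1}\log\eps^{-1})$ bits suffice, and $\Omega(\eps^{-1})$ bits are necessary (Theorem~\ref{th:lower}).

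Call two routes from the sender to the receiver \emph{separated} if they lie in different connected components of the undirected graph on the mediators. With two separated routes and arbitrary utilities, the sender can approximately implement, in all equilibria, any belief distribution that the mediators on these routes strictly prefer to no information (Theorem~\ref{th:impl}). This gives the exact value when each of their utility functions is represented on every path to the receiver (Theorem~\ref{th:value}). In particular, for two parallel copies of a chain with utilities $v_1,\ldots,v_n$ and prior $p$, the recursion of~\cite{ABS} is replaced by the linear program
\[
\max\Big\{\E_\mu[v_S(q)]\ \Big|\ \E_\mu[q]=p,\quad \E_\mu[v_i(q)]\ge v_i(p)\ \text{ for } i=1,\ldots,n\Big\}.
\]

For mediators with a common utility, we solve all networks without dead ends (Theorem~\ref{th:class}). Suppose that the sender can reach the receiver, but not directly. Then only two values occur. With two separated routes, the value is that of the linear program. Without them, the whole network is equivalent to a single mediator, however many disjoint paths it contains. Thus the sender can lose her entire gain when we add one mediator who never receives a message but can write to both routes.

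\subsection{Related work}

\paragraph{Mediated persuasion.} The closest paper is~\cite{ABS}. Chains were studied independently by Mahzoon~\cite{Mah} and, for one mediator, by Zapechelnyuk~\cite{Zap}. The one-mediator argument goes back to Lipnowski, Mathevet, and Wei~\cite{LMW}. Yang and Yang~\cite{YY} explain why nested problems simplify when followers add information and why the same structure is absent when they remove it. In a chain, the sender may as well announce the belief she wants to induce. In our setting, her gain comes from how that belief is encoded.

\paragraph{Communication on networks.} Splitting a message across disjoint paths is classical (Dolev et al.~\cite{DDWY}) and has been applied to mechanism design by Renou and Tomala~\cite{RT}. Babichenko et al.~\cite{BTXZ} use secret sharing to persuade several receivers over non-strategic channels. Laclau, Renou, and Venel~\cite{LRV} reproduce direct communication on undirected networks with two disjoint paths. They use many rounds of two-way messages and allow one deviator per round. Our messages travel once and in one direction. Moreover, our mediators observe earlier commitments, so one deviation can trigger others, and the sender must guard against all of them at once.

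\paragraph{Tamper-resilient secret sharing.} The nearest relatives of Theorem~\ref{th:aon} are split-state non-malleable codes~\cite{DPW,ADL,CG}, including versions with bounded communication between the parts~\cite{ADKO}. They ensure that a \emph{fixed decoder} outputs either the original message or an unrelated one. This guarantee does not control beliefs: a Bayesian who cannot tell which case occurred is partially informed, and she need not use the decoder at all. Leakage-resilient secret sharing~\cite{KMS} ensures that short reports reveal nothing, but does not constrain long reports. Rivest's all-or-nothing transforms~\cite{Riv} have a similar name and concern missing blocks of a ciphertext. We know of no earlier encoding that controls the posterior under all separate garblings of both shares.

\paragraph{Techniques.} Abrupt transitions from ignorance to full recovery are familiar in random coding and in statistics~\cite{NZ}. Our task is to keep an adversary from placing the experiment inside the transition. We use a random table, as do existence proofs for non-malleable codes and extractors~\cite{DPW,CG}, and give its cells St.\ Petersburg weights. The analysis uses the truncation behind Feller's weak law~\cite{Fel}, Maurey's sampling argument, and the rectangle property from communication complexity. The analysis of a single component iterates a protocol of Feige, Kilian, and Naor~\cite{FKN}. Linear programs like ours, with the accompanying bound on the number of beliefs, appear in the work of Le Treust and Tomala~\cite{LT} and Doval and Skreta~\cite{DS} on constrained persuasion.

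\section{Model}

A state $\omega$ is drawn from a finite set $\Omega$ according to a common prior $p$ with full support. A \emph{network} $G$ is a directed acyclic graph whose nodes are a sender $S$, mediators $M_1,\ldots,M_n$, and a receiver $R$. No edge enters $S$ or leaves $R$. Each edge carries one message, seen only by its endpoints. An \emph{ordinary} edge can carry any number in $[0,1]$. We also allow some edges between mediators to be \emph{narrow}, meaning that they have a fixed finite set of messages. Narrow edges model limited side communication, and the reader may ignore them at first.

The sender's policy is a Markov kernel from $\Omega$ to her outgoing messages. A mediator's policy is a Markov kernel from her incoming messages to her outgoing messages. The sender publicly commits to a policy, and then $M_1,\ldots,M_n$ do so in turn. This order need not agree with the direction of the edges. Finally, the state is drawn and messages travel through the network, with different agents randomizing independently. The receiver knows all the policies and sees her incoming messages. The \emph{outcome} is the distribution $\nu\in\Delta(\Delta(\Omega))$ of her posterior; its mean is $p$.

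\begin{definition}
A \emph{component} is a connected component of the undirected graph formed by the mediators and the ordinary edges between them. It is \emph{active} if it receives an edge from $S$. A \emph{route} is a directed path of ordinary edges from $S$ to $R$ through at least one mediator. Two routes are \emph{separated} if their mediators lie in different components. A \emph{cut} is a set of mediators that meets every directed path from $S$ to $R$, including paths with narrow edges.
\end{definition}

Throughout, networks have \emph{no dead ends}: every mediator in an active component has a directed path of ordinary edges to $R$. A mediator need not be reachable from $S$.

\subsection{Indirect utilities and equilibria}

As in~\cite{ABS}, a best reply of the receiver is fixed, and payoffs are described by indirect utilities $v_S,v_1,\ldots,v_n\colon\Delta(\Omega)\to\mathbb R$. We write $v(\nu)=\E_\nu[v(q)]$ and maintain the assumption used there.

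\begin{assumption}\label{as}
The utilities $v_1,\ldots,v_n$ are continuous, and $v_S$ is bounded and upper semicontinuous.
\end{assumption}

A strategy selects a policy after every history of commitments. An \emph{$\eta$-equilibrium} is a strategy profile in which, after every history, the agent who moves cannot gain more than $\eta$ by changing her policy. Backward induction gives one for every $\eta>0$. The sender's value is
\[
\val(G)=\lim_{\eta\downarrow0}\ \sup\big\{v_S(\nu)\ \big|\ \nu\text{ is the outcome of an $\eta$-equilibrium}\big\}.
\]
We impose no tie-breaking refinement. For one mediator, $\val(G)$ agrees with the value found in~\cite{ABS}; this is a special case of Theorem~\ref{th:class}.

We write $[N]=\{1,\ldots,N\}$ and use $\|\cdot\|$ for the $\ell_1$ norm. For belief distributions, $d(\mu,\nu)$ is the minimum of $\E\|q-q'\|$ over couplings of $q\sim\mu$ and $q'\sim\nu$. This distance metrizes weak convergence. We write $\nu\preceq\mu$ if $\nu$ is a mean-preserving contraction of $\mu$. By Blackwell's theorem~\cite{Bla}, these are exactly the belief distributions obtained by garbling a signal that induces $\mu$.

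\section{All-or-Nothing Signals}

The following example shows what an encoding has to achieve.

\begin{example}\label{ex:main}
Let $\Omega=\{0,1\}$ and $p=\frac12$, and identify beliefs with points of $[0,1]$. The sender needs strong evidence: $v_S(q)=\max\{0,\,4|q-\frac12|-1\}$. All mediators have the piecewise linear utility $v_M$ that takes the values $1,2,0,2,1$ at $0,\frac14,\frac12,\frac34,1$. They prefer full information to none, but they like weak evidence best.

A single mediator pools beliefs until they lie in $[\frac14,\frac34]$, and the sender gets $0$. With two parallel mediators, the sender could send a fair bit $X$ to one and $Y=X+\omega\pmod 2$ to the other. Neither mediator learns anything about the state. Still, either can flip her bit with probability $\frac14$. This induces the beliefs $\frac14$ and $\frac34$, and the sender again gets $0$.
\end{example}

We need an encoding under which no treatment of the shares produces weak evidence. The next definition describes what the holders of the two shares can do.

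\begin{definition}
A channel $\Gamma$ from $(x,y)\in[N]^2$ to a pair of reports $(U,U')$ in standard Borel spaces is \emph{$K$-split} if
\[
\Gamma(A\times A'\mid x,y)=\sum_{\tau=1}^K f_\tau(A\mid x)\,g_\tau(A'\mid y),
\]
where all $f_\tau(\cdot\mid x)$ and $g_\tau(\cdot\mid y)$ are nonnegative measures of mass at most one.
\end{definition}

Independent garblings of the shares form a $1$-split channel. If the holders may first have a secret conversation with at most $K$ possible transcripts, the channel is $K$-split.

Let $Z$ have distribution $\pi$ on a finite set $\cZ$, and let $e_z\in\Delta(\cZ)$ be the belief that is certain of $z$. An \emph{erasure} is a distribution of beliefs about $Z$ of the form
\[
t\sum_{z\in\cZ}\pi_z\,\delta_{e_z}+(1-t)\,\delta_\pi,\qquad t\in[0,1].
\]

\begin{theorem}\label{th:aon}
Let $m\ge2$ and $K\ge1$ be integers, let $\eps\in(0,1)$, and suppose that $\pi_z\ge1/m$ for all $z$. There are an integer $N$ with
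\[
\log N=O\Big(\frac1\eps\log\frac m\eps+\log K\Big)
\]
and a joint distribution of $Z\sim\pi$ and shares $X,Y\in[N]$ such that:
\begin{itemize}
\item $Z$ is a function of $(X,Y)$;
\item for every $K$-split channel applied to $(X,Y)$, the distribution of the posterior about $Z$ given $(U,U')$ is within distance $\eps$ of an erasure.
\end{itemize}
The implied constant is absolute.
\end{theorem}

The proof is in Appendix~\ref{app:aon}; here is the intuition. The sender publishes an $N\times N$ table. Each cell has a random color drawn from $\pi$ and a random weight, equal to $2^j$ with probability $2^{-j}$ for $j=1,\ldots,J$. She selects a cell of color $Z$ with probability proportional to its weight. The shares are its row and its column.

Suppose that the mediators disclose a rectangle of $A$ cells containing the selected cell. For $1\ll A\le2^J$, the other cells typically weigh about $A\log A$ in total, and this weight is divided among the colors according to $\pi$. If the selected cell weighs much more, the receiver identifies it. If it weighs much less, she keeps her prior. To produce weak evidence, the mediators must match the area of the rectangle to the weight $2^j$ of the selected cell. But $j$ is almost uniform on $\{1,\ldots,J\}$, even given the row alone or the column alone. For large $J$, they nearly always miss.

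With finite shares some error is unavoidable, and a small error requires long shares.

\begin{theorem}\label{th:lower}
Let $Z$ be a fair bit that can be guessed from $(X,Y)\in[N]^2$ with error probability at most $\frac1{12}$, and put $T_N=\lceil72\ln(24N)\rceil$. There are independent garblings of $X$ and $Y$ after which the posterior probability of $Z=1$ lies in $[\frac15,\frac13]\cup[\frac23,\frac45]$ with probability at least $1/(4T_N)$.
\end{theorem}

The proof is in Appendix~\ref{app:lower}. These posteriors are at $\ell_1$ distance at least $\frac13$ from the prior and from certainty, so an encoding of a fair bit has error $\eps\ge1/(12T_N)$. Also, an error below $\frac12$ requires $N>K$, since otherwise one holder can pass her share to the other, who then reports $Z$ flipped with probability $\frac14$. For a fair bit and small $\eps$, the share length in Theorem~\ref{th:aon} is therefore optimal up to a factor $O(\log(1/\eps))$.

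\section{Two Separated Routes}\label{sec:two}

Suppose that the sender takes a signal inducing $\mu$, encodes it by Theorem~\ref{th:aon}, and sends the shares along separated routes. Whatever the mediators do, the outcome is close to $t\mu+(1-t)\delta_p$ for some $t$. The mediators on the two routes can secure $t=1$ by forwarding the shares. Their preferences thus matter only through the comparison of $\mu$ with silence.

\begin{theorem}\label{th:impl}
Suppose that $G$ has two separated routes, and let $I$ be the set of mediators on them. Let $\mu$ be a finitely supported belief distribution with mean $p$.
\begin{enumerate}
\item[(i)] Suppose that $v_i(\mu)\ge v_i(p)$ for all $i\in I$. For every $\eta>0$, the sender has a policy with finitely many messages after which $\mu$ is the outcome of an $\eta$-equilibrium of the subgame.
\item[(ii)] Suppose that $v_i(\mu)>v_i(p)$ for all $i\in I$. For every $\gamma>0$, she has a policy with finitely many messages after which, for all small enough $\eta$, the outcome of every $\eta$-equilibrium of the subgame is within distance $\gamma$ of $\mu$.
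\end{enumerate}
\end{theorem}

The mediators outside $I$ may have any continuous utilities. Part (ii) extends to $\mu$ with infinite support, since $\mu$ is a limit of finitely supported distributions with the same mean.

For continuous functions $w_1,\ldots,w_L$ on $\Delta(\Omega)$, define the \emph{veto value}
\begin{equation}\label{eq:veto}
\veto(w_1,\ldots,w_L)=\max\big\{v_S(\mu)\ \big|\ \E_\mu[q]=p,\ \ w_j(\mu)\ge w_j(p)\text{ for } j=1,\ldots,L\big\}.
\end{equation}
The feasible set is compact and contains $\delta_p$, so the maximum exists. These constraints are necessary when the mediators with utility $w_j$ can jointly silence the network.

\begin{theorem}\label{th:value}
Let $H_1,\ldots,H_L$ be cuts such that all members of $H_j$ have the same utility $w_j$. Suppose that $G$ has two separated routes whose mediators all belong to $H_1\cup\cdots\cup H_L$. Then
\[
\val(G)=\veto(w_1,\ldots,w_L),
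\]
and the maximum in~\eqref{eq:veto} is attained with at most $|\Omega|+L$ beliefs.

Suppose also that $v_S$ is continuous and that some $\mu$ with mean $p$ satisfies all the inequalities in~\eqref{eq:veto} strictly. Then the infimum of the sender's payoff over $\eta$-equilibria converges to the same value as $\eta\to0$.
\end{theorem}

Both theorems are proved in Appendix~\ref{app:two}. The second applies to a hierarchy with at least two separate divisions in which preferences depend on rank and no path skips a rank. The simplest case is the following.

\begin{corollary}\label{cor:double}
Let $G$ consist of two chains
\[
S\to M_1\to\cdots\to M_L\to R,\qquad S\to M_1'\to\cdots\to M_L'\to R,
\]
where $M_j$ and $M_j'$ both have the utility $w_j$. For any order of commitments, $\val(G)=\veto(w_1,\ldots,w_L)$. This is at least the value of one chain alone.
\end{corollary}

In a single chain, adding a mediator can help the sender~\cite{ABS}. Once the chain is duplicated, the order of the ranks is irrelevant, an extra rank only adds a constraint, and a third copy of the chain changes nothing. In Example~\ref{ex:main}, duplication raises the value from $0$ to $1$, the value of direct persuasion.

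\begin{example}[Few beliefs, many messages]
Take two parallel mediators, a binary state, $p=\frac12$, $v_S(q)=|2q-1|$, and the common utility $v_M(q)=\min\{q,|q-\frac12|,1-q\}$. The value is $1$, and it corresponds to just two beliefs. Now restrict the sender to $N$ messages on each edge.

Her loss $1-v_S(\nu)$ is twice the receiver's probability of guessing the state incorrectly. If the state cannot be guessed from her messages with error at most $\frac1{12}$, the loss exceeds $\frac16$. Otherwise, Theorem~\ref{th:lower} and Lemma~\ref{lm:team} give $v_M(\nu)\ge1/(24T_N)-2\eta$. Since $1-v_S\ge2v_M$, she loses at least $1/(12T_N)-4\eta$ in either case. So as $\eta\to0$, coming within $\gamma$ of the value takes $\exp(\Omega(1/\gamma))$ messages.
\end{example}

\section{Arbitrary Networks}

We now let all mediators have the same utility $v_M$. This describes, for example, censors who follow the same instructions.

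Recall the one-mediator value from~\cite{ABS}. Let $D$ be the set of collections $(q_k)_{k\in\Omega}$ of beliefs that are \emph{affine dominating}: $\sum_k\alpha_kv_M(q_k)\ge v_M(\sum_k\alpha_kq_k)$ for all $\alpha\in\Delta(\Omega)$. Then $\cav_D[v_S](p)$ is the maximum of $\sum_k\alpha_kv_S(q_k)$ over collections in $D$ and weights with $\sum_k\alpha_kq_k=p$. The usual concavification $\cav[v_S]$ drops the restriction to $D$.

\begin{theorem}\label{th:class}
Let $G$ be a network without dead ends in which all mediators have the utility $v_M$. If $G$ contains the edge $S\to R$, then $\val(G)=\cav[v_S](p)$. Otherwise, with $c$ denoting the number of active components,
\[
\val(G)=
\begin{cases}
v_S(p)&\text{if }c=0,\\
\cav_D[v_S](p)&\text{if }c=1,\\
\veto(v_M)&\text{if }c\ge2.
\end{cases}
\]
\end{theorem}

The proof is in Appendix~\ref{app:class}. The case $c=1$ needs an argument because there may be no mediator who can collect all the sender's messages. Connectivity, however, lets the mediators distribute secret keys among those who report to the receiver. With these keys they can disclose any finite garbling of their combined information, and nothing else, even if none of them ever learns it.

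It follows that the graph condition in Theorem~\ref{th:impl} cannot be weakened.

\begin{corollary}\label{cor:iff}
A network without dead ends satisfies $\val(G)\ge\veto(v_1,\ldots,v_n)$ for all finite state spaces, priors, and utilities satisfying Assumption~\ref{as} if and only if it has a direct edge or two separated routes.
\end{corollary}

\begin{example}[A mediator who hears nothing]
Use the utilities of Example~\ref{ex:main} on the networks in Figure~\ref{fig}. The left network has value $1$. The right network still has two disjoint routes, and its new mediator receives no messages. But it has a single component, so its value is $0$. If the two edges leaving $M_3$ are narrow, with message sets of any finite size, the value is $1$ again. The mediators' secret communication restores their power only if it can grow with the length of the sender's messages.
\end{example}

\begin{figure}[h]
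\centering
\caption{Two active components (left) and one active component (right).}\label{fig}
\medskip
\begin{tikzpicture}[thick]
\node(S) at (0,0){$S$};\node(A) at (2,1.2){$M_1$};
\node(B) at (2,-1.2){$M_2$};\node(R) at (4,0){$R$};
\draw[->](S)--(A);\draw[->](S)--(B);\draw[->](A)--(R);\draw[->](B)--(R);
\node(S2) at (7,0){$S$};\node(A2) at (9,1.2){$M_1$};
\node(B2) at (9,-1.2){$M_2$};\node(C2) at (9,0){$M_3$};\node(R2) at (11,0){$R$};
\draw[->](S2)--(A2);\draw[->](S2)--(B2);\draw[->](A2)--(R2);\draw[->](B2)--(R2);
\draw[->](C2)--(A2);\draw[->](C2)--(B2);
\end{tikzpicture}
\end{figure}

Some questions remain open. For parallel mediators with unrelated utilities, the veto value is only a lower bound, since the sender may also exploit their disagreements. We do not know the exact value there. Our encoding comes from the probabilistic method, and we do not know one that can be sampled and decoded in time polynomial in the share length. Finally, with several receivers the mediators could erase a signal for some and deliver it to others, and the constraints would have to reflect this.

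\appendix

\section{Proof of Theorem~\ref{th:aon}}\label{app:aon}

We may assume that $|\cZ|\ge2$; note that $|\cZ|\le m$. Let $\cE=\{\pi\}\cup\{e_z:z\in\cZ\}$. For $s\in\mathbb R^{\cZ}$, put
\[
\Phi(s)=\min\big\{\|s-\lambda e\|\ \big|\ \lambda\ge0,\ e\in\cE\big\}.
\]
This function is positively homogeneous and $1$-Lipschitz, and $0\le\Phi(s)\le\|s\|$. If $r$ is a probability vector and $e\in\cE$, then $|1-\lambda|\le\|r-\lambda e\|$. Hence
\begin{equation}\label{eq:distPhi}
\dist(r,\cE)\le2\Phi(r).
\end{equation}

Choose an integer $J=O(\eps^{-1}\log(m/\eps))$ such that
\[
\beta:=\frac{\log_2(mJ)+7}{J}\le\frac\eps{20},
\]
and set
\[
B=K^22^J,\qquad k=B^4,\qquad T=B^{10},\qquad N=B^{30}.
\]
Then $\log N$ has the required size. Since $\beta<1$, we have $J\ge8$ and $B\ge128mJ$. In particular, $\beta\ge1/J\ge1/B$ and $31\ln B\le B$.

A \emph{random cell} is the vector $\xi e_\zeta/J$, where $\zeta\sim\pi$ and, independently, $\xi=2^j$ with probability $2^{-j}$ for $j=1,\ldots,J$ and $\xi=0$ otherwise. Since $\E\xi=J$, a random cell has mean $\pi$.

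Lemma~\ref{lm:cell} bounds $\Phi$ for any fixed weighted sum of random cells. Lemma~\ref{lm:table} finds one table for which the bound survives when small sets of rows and columns are chosen with knowledge of the table. We then reduce an arbitrary $K$-split channel to this case by sampling.

\begin{lemma}\label{lm:cell}
For finitely many independent random cells $W_i$ and fixed numbers $a_i\ge0$,
\[
\E\,\Phi\Big(\sum_ia_iW_i\Big)\le\beta\sum_ia_i.
\]
\end{lemma}

\begin{proof}
By homogeneity, assume that $\sum_ia_i=1$. Write $W_i=\xi_ie_{\zeta_i}/J$ and $b_i=a_i\xi_i$. Each of the $J$ nonzero values of $\xi_i$ contributes exactly $a_i$ to $\E b_i$. Summing geometric series for the first two bounds and counting values for the third, we get
\begin{gather*}
\sum_i\Pp(b_i>J)\le\frac2J,\qquad
\sum_i\E\big[b_i^2;\ b_i\le\tfrac1m\big]\le\frac2m,\\
\sum_i\E\big[b_i;\ \tfrac1m<b_i\le J\big]\le\log_2(mJ)+1.
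\end{gather*}
Split $\sum_ib_ie_{\zeta_i}=\Sigma_0+\Sigma_1+\Sigma_2$ according to whether $b_i\le1/m$, $1/m<b_i\le J$, or $b_i>J$. Call the terms of $\Sigma_2$ \emph{large}.

Colors are independent of weights, so $\E\Sigma_0=\theta\pi$ for some $\theta\in[0,J]$. By independence and the second bound, $\E\|\Sigma_0-\theta\pi\|_2^2\le2/m$. Thus $\E\|\Sigma_0-\theta\pi\|\le\sqrt2$. By the third bound, $\E\|\Sigma_1\|\le\log_2(mJ)+1$.

Consider $\Phi(\theta\pi+\Sigma_2)$. It vanishes if there is no large term. It is at most $\theta$ if there is exactly one, since $\Sigma_2$ is then a multiple of some $e_z$. In all cases it is at most $\|\Sigma_2\|$. By independence and the first bound,
\[
\E\,\Phi(\theta\pi+\Sigma_2)\le\theta\cdot\frac2J+\sum_i\E[b_i]\cdot\Pp\big(b_{i'}>J\text{ for some }i'\ne i\big)\le2+2.
\]
Since $\Phi$ is $1$-Lipschitz, $\E\,\Phi(\sum_ib_ie_{\zeta_i})\le\log_2(mJ)+7$. Divide by $J$.
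\end{proof}

To keep track of the secret conversation, we use \emph{labels} $\ell,\ell'\in\{0,1,\ldots,K\}$ and the function
\[
h(\ell,\ell')=K^2\cdot\mathbf 1\{\ell=\ell'\ne0\}.
\]
A \emph{sample} is a sequence $\bx=(x_i,\ell_i)_{i=1}^k$ of indices $x_i\in[N]$ with labels; repetitions are allowed. A random sample is \emph{balanced} if each $x_i$ is uniform on $[N]$. Its coordinates may be correlated in any way. For a table $W\colon[N]^2\to\mathbb R_+^{\cZ}$ and samples $\bx$ and $\by=(y_j,\ell_j')_{j=1}^k$, define
\[
\widehat s(\bx,\by)=\frac1{k^2}\sum_{i,j}h(\ell_i,\ell'_j)\,W(x_i,y_j),\qquad
F(\bx,\by)=\Phi\big(\widehat s(\bx,\by)\big)-\frac\beta{k^2}\sum_{i,j}h(\ell_i,\ell'_j).
\]

\begin{lemma}\label{lm:table}
There is a table $W$, each entry of which is a possible value of a random cell, such that:
\begin{enumerate}
\item[(a)] the averages $\rho_z=N^{-2}\sum_{x,y}W_z(x,y)$ satisfy $|\rho_z-\pi_z|\le\beta/m$ for all $z$;
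\item[(b)] $\E F(\bx,\by)\le2\beta$ for all independent balanced random samples $\bx$ and $\by$.
\end{enumerate}
\end{lemma}

\begin{proof}
Fill the table with independent random cells. By Chebyshev's inequality, (a) fails with probability at most $m^3B^2/(N^2\beta^2)\le B^7/N^2<\frac14$.

For fixed samples, Lemma~\ref{lm:cell} gives $\E_WF(\bx,\by)\le0$, after we merge the coefficients of repeated cells. Also, $|F|\le B/2$ always.

Call a list $\bx^1,\ldots,\bx^T$ of samples \emph{disjoint} if no index occurs in two different samples of the list. Fix two disjoint lists $(\bx^a)$ and $(\by^b)$. The $T^2$ variables $F(\bx^a,\by^b)$ depend on disjoint blocks of the table, so they are independent. By Hoeffding's inequality, the bound
\begin{equation}\label{eq:lists}
\frac1{T^2}\sum_{a,b=1}^TF(\bx^a,\by^b)\le\beta
\end{equation}
fails with probability at most $\exp(-2T^2\beta^2/B^2)\le\exp(-2TB^6)$. The number of pairs of lists is at most
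\[
\big((K+1)N\big)^{2kT}\le\exp(2kT\cdot31\ln B)\le\exp(2TB^5).
\]
So with probability more than $\frac34$, inequality~\eqref{eq:lists} holds for all pairs of disjoint lists at once. Fix a table with this property and property (a).

Now let $\bx$ and $\by$ be independent and balanced. Their distributions may depend on the table. Draw $T$ copies of each, all independent. Two indices from different copies coincide with probability $1/N$. Hence the probability that one of the two lists is not disjoint is at most $T^2k^2/N=B^{-2}$. The left side of~\eqref{eq:lists} has expectation $\E F(\bx,\by)$, and therefore $\E F(\bx,\by)\le\beta+B\cdot B^{-2}\le2\beta$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{th:aon}]
\emph{The encoding.} Take the table from Lemma~\ref{lm:table}. Each $\rho_z$ is positive because $\pi_z\ge1/m>\beta/m$. Define
\[
Q_z(x,y)=\frac{\pi_z}{\rho_z}W_z(x,y),\qquad\Pp(Z=z,X=x,Y=y)=\frac{Q_z(x,y)}{N^2}.
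\]
Then $Z\sim\pi$. Each cell has at most one nonzero coordinate, so $(X,Y)$ determines $Z$. Moreover,
\begin{equation}\label{eq:QW}
\frac1{N^2}\sum_{x,y}\|Q(x,y)-W(x,y)\|=\sum_z|\pi_z-\rho_z|\le\beta.
\end{equation}

\emph{A change of measure.} Fix a $K$-split channel $\Gamma$, and let $r$ be the posterior about $Z$ given $(U,U')$. On an auxiliary probability space, define a triple $(x,\ell,u)$ with $x$ uniform on $[N]$ and
\[
\Pp(\ell=\tau,\ u\in A\mid x)=\frac1Kf_\tau(A\mid x),\qquad\tau=1,\ldots,K.
\]
With the remaining probability, let $\ell=0$ and let $u$ be a new symbol. Define $(y,\ell',u')$ in the same way from $g_\tau$, independently of the first triple. For sets $A,A'$ of reports,
\begin{equation}\label{eq:change}
\E\big[h(\ell,\ell')\,\mathbf 1\{u\in A,\ u'\in A'\}\ \big|\ x,y\big]=\Gamma(A\times A'\mid x,y).
\end{equation}
In particular, $\E[h(\ell,\ell')\mid x,y]=1$. Put
\[
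s_Q=\E\big[h(\ell,\ell')\,Q(x,y)\ \big|\ u,u'\big],\qquad s_W=\E\big[h(\ell,\ell')\,W(x,y)\ \big|\ u,u'\big].
\]
By~\eqref{eq:change}, the $z$-coordinate of $s_Q$ is the density of the measure $\Pp(Z=z,(U,U')\in\cdot)$ with respect to the law of $(u,u')$. Thus the actual reports have density $\|s_Q\|$, and the posterior is $s_Q/\|s_Q\|$. By~\eqref{eq:QW}, $\E\|s_Q-s_W\|\le\beta$. Together with~\eqref{eq:distPhi} and homogeneity, this gives
\begin{equation}\label{eq:toW}
\E\dist(r,\cE)\le2\,\E\,\Phi(s_Q)\le2\,\E\,\Phi(s_W)+2\beta.
\end{equation}

\emph{Sampling.} Given $u$, form $\bx$ from $k$ independent draws from the conditional law of $(x,\ell)$. Form $\by$ from $u'$ in the same way, using independent randomness. Unconditionally, $\bx$ and $\by$ are independent and balanced, and $\E h(\ell_i,\ell_j')=1$. Lemma~\ref{lm:table}(b) yields $\E\,\Phi(\widehat s(\bx,\by))\le3\beta$.

Conditional on $(u,u')$, each of the $k^2$ vectors $h(\ell_i,\ell_j')W(x_i,y_j)$ has mean $s_W$ and Euclidean norm at most $B$. Two of them are independent unless they share $i$ or $j$, which happens for at most $2k^3$ ordered pairs. Hence $\E\|\widehat s-s_W\|_2^2\le2B^2/k$, and
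\[
\E\|\widehat s-s_W\|\le B\sqrt{2m/k}=\sqrt{2m}/B\le\beta.
\]
It follows that $\E\,\Phi(s_W)\le4\beta$. By~\eqref{eq:toW}, $\E\dist(r,\cE)\le10\beta$.

\emph{The erasure.} Let $\bar r$ be a point of $\cE$ nearest to $r$, with ties broken in a fixed order. Put $t_z=\Pp(\bar r=e_z)$ and $t=\sum_zt_z$. Since $\E r=\pi$,
\[
\sum_z|t_z-t\pi_z|=\|\E\bar r-\E r\|\le10\beta.
\]
The law of $\bar r$ becomes the erasure with parameter $t$ after we move a mass of at most $5\beta$ between the points $e_z$, which are at distance $2$ from one another. So the law of $r$ is within $10\beta+10\beta\le\eps$ of this erasure.
\end{proof}

\section{Proof of Theorem~\ref{th:lower}}\label{app:lower}

A \emph{hint} about a share is a uniformly random subset $A\subset[N]$ together with a bit saying whether the share belongs to $A$, flipped with probability $\frac13$. Generate $T=T_N$ hints about each share, using independent randomness, and reveal the $2T$ hints one at a time. For each $t$, the first $t$ hints form a pair of independent garblings. Let $r_t$ be the resulting posterior probability of $Z=1$, so $r_0=\frac12$.

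The true value of a share agrees with a hint with probability $\frac23$, and any other value agrees with probability $\frac12$. By Hoeffding's inequality, the true value is the only one that agrees with more than $7T/12$ hints, except with probability at most $Ne^{-T/72}\le\frac1{24}$. Thus $Z$ can be guessed from all the hints with error at most $\frac2{24}+\frac1{12}=\frac16$. This means that $\E\min\{r_{2T},1-r_{2T}\}\le\frac16$, and so $r_{2T}\notin(\frac13,\frac23)$ with probability at least $\frac12$.

Given $Z$, the shares, and the earlier hints, each realization of the next hint has probability $2^{-N}/3$ or $2\cdot2^{-N}/3$. One hint therefore multiplies the odds $r_t/(1-r_t)$ by a factor in $[\frac12,2]$. When $r_t$ first leaves $(\frac13,\frac23)$, it lands in $[\frac15,\frac13]\cup[\frac23,\frac45]$. By the union bound, for some fixed $t\in\{1,\ldots,2T\}$ it lies in this set with probability at least $1/(4T)$.\qed

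\section{Proofs of Theorems~\ref{th:impl} and~\ref{th:value}}\label{app:two}

Fix a concave nondecreasing modulus of continuity $\kappa$ common to all mediators' utilities, with $\kappa(a)\to0$ as $a\to0$. By Jensen's inequality, $|v_i(\mu)-v_i(\nu)|\le\kappa(d(\mu,\nu))$.

We use the following standard fact. Given $\mu$ and finitely many bounded measurable functions, some finitely supported distribution has the same mean and gives these functions the same expectations. Indeed, the expectation of a bounded random vector lies in the convex hull of its range.

The first two lemmas hold in every network.

\begin{lemma}\label{lm:path}
Fix $\eta>0$, a sender's policy, and policies $(\phi_i)_{i\in I}$ for a set $I$ of mediators. Suppose that the outcome is $\mu$ whenever all $\phi_i$ are used. Suppose also that no profile of mediators' policies gives any $i\in I$ more than $v_i(\mu)+\eta$. Then $\mu$ is the outcome of an $\eta$-equilibrium of the subgame, and the whole game has an $\eta$-equilibrium in which the sender gets at least $v_S(\mu)$.
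\end{lemma}

\begin{proof}
Construct strategies backward. Let $i\in I$ choose $\phi_i$ whenever the sender and all earlier members of $I$ have used their designated policies. This leads to $\mu$, so it is an $\eta$-best reply. At all other mediators' histories, choose any $\eta$-best reply. The sender chooses her designated policy if it is an $\eta$-best reply. Otherwise she chooses any $\eta$-best reply, which pays her more.
\end{proof}

\begin{lemma}\label{lm:team}
Fix a sender's policy and a set $H$ of mediators with a common utility. Suppose that policies $(\phi_i)_{i\in H}$ give them at least $a$, whatever the others do. Then they get at least $a-|H|\eta$ in every $\eta$-equilibrium of the subgame.
\end{lemma}

\begin{proof}
Consider a history at which exactly $s$ members of $H$ have moved, all using their designated policies. We claim that equilibrium play from there gives them at least $a-(|H|-s)\eta$. For $s=|H|$, this is the hypothesis. For smaller $s$, follow equilibrium play until the next member moves. By backward induction, her designated policy gives at least $a-(|H|-s-1)\eta$. Her actual choice is worse by at most $\eta$.
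\end{proof}

A mediator on a route \emph{forwards} if she copies the message from her incoming edge of the route to her outgoing edge of the route and sends constants elsewhere.

\begin{lemma}\label{lm:segment}
Fix two separated routes, a finitely supported $\mu$ with mean $p$, and $\eps\in(0,1)$. The sender has a policy with finitely many messages such that:
\begin{enumerate}
\item[(a)] the outcome is $\mu$ whenever all mediators on the two routes forward;
\item[(b)] for every profile of mediators' policies, the outcome is within $\eps$ of $\mu_t=t\mu+(1-t)\delta_p$ for some $t\in[0,1]$.
\end{enumerate}
\end{lemma}

\begin{proof}
Write $\mu=\sum_z\pi_z\delta_{q_z}$ with all $\pi_z>0$. Let $C$ be the component of the first route, and let $C'$ consist of all other mediators. Every edge between $C$ and $C'$ is narrow. Let $K\ge1$ be the number of message profiles on these edges, and apply Theorem~\ref{th:aon}.

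The sender draws $Z=z$ with probability $\pi_zq_z(\omega)/p(\omega)$, so that $Z\sim\pi$ and $Z=z$ induces the belief $q_z$. She draws $(X,Y)$ from its conditional law given $Z$. She sends $X$ on the first edge of the first route, $Y$ on the first edge of the second route, and constants elsewhere. All messages are independent of $\omega$ given $Z$. So if the receiver's posterior about $Z$ is $r$, her posterior about $\omega$ is $\sum_zr_zq_z$. Under forwarding she learns $Z$, which proves (a).

For (b), let $U$ and $U'$ be the messages she receives from $C$ and $C'$. Represent each policy as a function of the incoming messages and an independent seed. Fix a profile $\tau$ of messages on the edges between $C$ and $C'$. Run the mediators of $C$ alone, giving them the share $x$ and the incoming messages specified by $\tau$. Let $f_\tau(A\mid x)$ be the probability that their messages to $C'$ agree with $\tau$ and $U\in A$. Define $g_\tau(A'\mid y)$ symmetrically.

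By induction along a topological order of $G$, the actual run produces $\tau$ if and only if both separate runs agree with $\tau$. In that case it coincides with them. The two runs use independent seeds, so
\[
\Pp(\tau,\ U\in A,\ U'\in A'\mid X=x,Y=y)=f_\tau(A\mid x)\,g_\tau(A'\mid y).
\]
Summing over $\tau$ shows that the channel is $K$-split. The law of $r$ is thus within $\eps$ of an erasure. The map $r\mapsto\sum_zr_zq_z$ is $1$-Lipschitz and sends the erasure with parameter $t$ to $\mu_t$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{th:impl}]
Use the policy from Lemma~\ref{lm:segment}. For (i), choose $\eps$ with $\kappa(\eps)\le\eta$. Any profile gives $i\in I$ at most $\max_tv_i(\mu_t)+\kappa(\eps)\le v_i(\mu)+\eta$. Lemma~\ref{lm:path} applies with the forwarding policies.

For (ii), let $g=\min_{i\in I}(v_i(\mu)-v_i(p))>0$, and define
\[
d_{|I|}=0,\qquad d_s=\eps+\frac2g\big(\kappa(\eps)+\kappa(d_{s+1})+\eta\big)\quad\text{for }0\le s<|I|.
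\]
Fix an $\eta$-equilibrium of the subgame. Consider a history at which exactly $s$ members of $I$ have moved, and all of them have chosen to forward. We claim that the outcome $\nu$ of equilibrium play from there satisfies $d(\nu,\mu)\le d_s$.

For $s=|I|$, this is Lemma~\ref{lm:segment}(a). For smaller $s$, follow equilibrium play until the next member $i$ of $I$ moves. By backward induction, forwarding gives her at least $v_i(\mu)-\kappa(d_{s+1})$. By Lemma~\ref{lm:segment}(b), $d(\nu,\mu_t)\le\eps$ for some $t$. Hence
\[
v_i(\mu)-\kappa(d_{s+1})-\eta\ \le\ v_i(\nu)\ \le\ v_i(\mu)-(1-t)g+\kappa(\eps).
\]
Since $d(\mu_t,\mu)\le2(1-t)$, the claim follows. Finally, $d_0\to0$ as $(\eps,\eta)\to(0,0)$. We can therefore fix $\eps$ so that $d_0\le\gamma$ for all small $\eta$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{th:value}]
\emph{Upper bound.} If all members of a cut send constants, the receiver's messages are independent of $\omega$, and the outcome is $\delta_p$. By Lemma~\ref{lm:team}, every $\eta$-equilibrium outcome satisfies $w_j(\nu)\ge w_j(p)-n\eta$ for all $j$. As $\eta\to0$, every weak limit point of such outcomes is feasible in~\eqref{eq:veto}. Compactness and the upper semicontinuity of $\nu\mapsto v_S(\nu)$ give $\val(G)\le\veto(w_1,\ldots,w_L)$.

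\emph{Lower bound.} The program~\eqref{eq:veto} has a finitely supported solution. On its support, the weights solve a finite linear program with $|\Omega|$ equalities and $L$ inequalities besides nonnegativity. A basic optimal solution $\mu^*$ has at most $|\Omega|+L$ atoms. As in the proof of Theorem~\ref{th:impl}(i), Lemma~\ref{lm:path} gives, for every $\eta>0$, an $\eta$-equilibrium in which the sender gets at least $v_S(\mu^*)$.

\emph{All equilibria.} Let $\mu^\circ$ have mean $p$ and satisfy all the inequalities strictly. We may take it to be finitely supported. For every $\lambda\in(0,1)$, Theorem~\ref{th:impl}(ii) applies to $(1-\lambda)\mu^*+\lambda\mu^\circ$. In any $\eta$-equilibrium, the sender gets at least her payoff from deviating to the corresponding policy, minus $\eta$. Let $\eta$, then $\gamma$, and then $\lambda$ tend to zero, and use the continuity of $v_S$.
\end{proof}

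Corollary~\ref{cor:double} follows by taking $H_j=\{M_j,M_j'\}$. The upper bound does not use separated routes, so it also applies to a single chain with $H_j=\{M_j\}$.

\section{Proof of Theorem~\ref{th:class}}\label{app:class}

We first show that a component can act as a single mediator. Step~1 of the proof is the protocol of Feige, Kilian, and Naor~\cite{FKN}.

\begin{lemma}\label{lm:sim}
Let $C$ be an active component, and let each $i\in C$ hold a finitely valued input $a_i$. For every garbling $O$ of $a=(a_i)_{i\in C}$ with finitely many values, the members of $C$ have policies under which their messages to $R$ induce the same belief distribution as $O$. These policies send constants on narrow edges.
\end{lemma}

\begin{proof}
Let one mediator privately draw a value of $O$ for every possible $a$, and add this finite table to her input. We may then assume that $O=\Psi(a)$ is deterministic. Say that a protocol \emph{encodes} $\Psi$ if the messages to $R$ determine $\Psi(a)$ and their law given $a$ depends only on $\Psi(a)$. If the protocol uses fresh randomness, these messages induce the same posterior as $\Psi(a)$.

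\emph{Step 1: two players with a common key.} Let the inputs be $a_1$ and $a_2\in\mathbb Z_b$, and let $\Psi$ take values in $\mathbb Z_{b'}$. The key consists of independent uniform variables $\sigma\in\mathbb Z_b$ and $\theta_j\in\mathbb Z_{b'}$ for $j\in\mathbb Z_b$. The first player sends the list
\[
t_j=\Psi(a_1,j-\sigma)+\theta_j,\qquad j\in\mathbb Z_b.
\]
The second sends $j^*=a_2+\sigma$ and $\theta_{j^*}$. For all inputs, $((t_j)_j,j^*)$ is uniformly distributed, and $\theta_{j^*}=t_{j^*}-\Psi(a_1,a_2)$. So the protocol encodes $\Psi$.

\emph{Step 2: keys on a tree.} Suppose that the players are the vertices of a tree and that each edge supplies its endpoints with an independent finite key of our choice. We show that every $\Psi$ can be encoded, with each player sending one message that is a function of her input and her keys.

A single player just sends $\Psi(a)$. With more players, contract an edge of the tree, merging its endpoints into one player, and take a protocol for the smaller tree by induction. The merged player's message is a function of two finite arguments, namely the input and the remaining keys of each endpoint. Replace this message by its encoding from Step~1, using the key of the contracted edge. The new messages determine the old ones. Given all inputs and old keys, their law depends only on the old messages. Hence the new protocol also encodes $\Psi$.

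\emph{Step 3: distributing the keys.} Call a member of $C$ an \emph{exit} if she has an edge to $R$. Since there are no dead ends, each $i\in C$ can reach some exit $o(i)$ by ordinary edges; take $o(i)=i$ for exits. For an ordinary edge $i\to j$ within $C$, mediator $i$ can reach both $o(i)$ and $o(j)$. Because $C$ is connected, the pairs $\{o(i),o(j)\}$ form a connected graph on the exits. Choose a spanning tree of it.

For each edge of this tree, a corresponding mediator $i$ draws the key and relays it to the two exits. Each input $a_i$ is relayed to $o(i)$. An ordinary edge can carry any finite list of these items, and $G$ is acyclic, so one pass suffices. The exits then follow Step~2. The receiver sees only their final messages.
\end{proof}

Let $\bar v(\lambda)=\sup\{v_M(\nu)\mid\nu\preceq\lambda\}$ be the best payoff of a single mediator whose information induces $\lambda$.

\begin{lemma}\label{lm:cont}
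For all belief distributions $\lambda$ and $\lambda'$, we have $|\bar v(\lambda)-\bar v(\lambda')|\le\kappa(d(\lambda,\lambda'))$.
\end{lemma}

\begin{proof}
Couple $q\sim\lambda$ and $q'\sim\lambda'$ optimally. Given $\nu\preceq\lambda$, extend the probability space to carry $r\sim\nu$ with $\E[q\mid r]=r$. The law $\nu'$ of $r'=\E[q'\mid r]$ satisfies $\nu'\preceq\lambda'$, and $\E\|r-r'\|\le\E\|q-q'\|$. Thus $\bar v(\lambda')\ge v_M(\nu)-\kappa(d(\lambda,\lambda'))$. Take the supremum over $\nu$ and use symmetry.
\end{proof}

We need one result of~\cite[Appendix C]{ABS}. Under Assumption~\ref{as},
\begin{equation}\label{eq:ABS}
\cav_D[v_S](p)=\max\big\{v_S(\mu)\ \big|\ \E_\mu[q]=p,\ \ v_M(\mu)=\bar v(\mu)\big\},
\end{equation}
and the maximum is attained by a distribution with at most $|\Omega|$ atoms.

\begin{proof}[Proof of Theorem~\ref{th:class}]
With a direct edge, the sender can use an optimal signal on that edge and send constants elsewhere. This gives $\cav[v_S](p)$ regardless of the mediators, and no outcome gives more. From now on, assume that there is no direct edge.

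If $c=0$, every outcome is $\delta_p$. If $c\ge2$, there are two separated routes, since each active component contains a route. The set of all mediators is a cut, and Theorem~\ref{th:value} applies with $L=1$.

Let $c=1$. For the lower bound, take a finitely supported maximizer $\mu$ in~\eqref{eq:ABS}. The sender sends a signal inducing $\mu$ along one route and sends constants elsewhere. Every possible outcome is a contraction of $\mu$, so it gives the mediators at most $v_M(\mu)$. Lemma~\ref{lm:path}, applied to forwarding along this route, yields $\val(G)\ge\cav_D[v_S](p)$.

For the upper bound, fix any policy of the sender. Let $\lambda$ be the belief distribution induced by all her messages together. Let $\lambda_j$ be the one induced when each message $x$ is replaced by $\lfloor2^jx\rfloor$. By martingale convergence, $\lambda_j\to\lambda$, and so $\bar v(\lambda_j)\to\bar v(\lambda)$ by Lemma~\ref{lm:cont}.

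Every contraction of $\lambda_j$ is induced by a garbling of the rounded messages, whose output may be taken to be a belief. Rounding this output approximates the contraction by garblings with finitely many values. All recipients of the sender's messages lie in the unique active component. By Lemma~\ref{lm:sim}, that component can carry out each of these finite garblings while the other mediators send constants. The mediators can therefore jointly obtain payoffs arbitrarily close to $\bar v(\lambda)$.

Let $\nu$ be the outcome of an $\eta$-equilibrium of the subgame. By Lemma~\ref{lm:team} and the relation $\nu\preceq\lambda$,
\[
v_M(\nu)\ge\bar v(\lambda)-n\eta\ge\bar v(\nu)-n\eta.
\]
The resulting inequality between $v_M(\nu)$ and $\bar v(\nu)$ holds for every policy of the sender. By Lemma~\ref{lm:cont}, every limit point of $\eta$-equilibrium outcomes as $\eta\to0$ is feasible in~\eqref{eq:ABS}. Compactness and the upper semicontinuity of $v_S$ give $\val(G)\le\cav_D[v_S](p)$.
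\end{proof}

\begin{proof}[Proof of Corollary~\ref{cor:iff}]
A direct edge gives $\cav[v_S](p)$ for any utilities of the mediators. With two separated routes, apply the proof of Theorem~\ref{th:impl}(i) to a finitely supported maximizer of $\veto(v_1,\ldots,v_n)$. Lemma~\ref{lm:path} then gives the inequality.

In the remaining networks $c\le1$. Use the utilities of Example~\ref{ex:main}. Full revelation shows that $\veto(v_M)=1$. On the other hand, a pair $q_1\le\frac12\le q_2$ with $q_1<\frac14$ is not affine dominating, since its chord lies strictly below $v_M(\frac14)=2$ at the point $\frac14$. By symmetry, neither is such a pair with $q_2>\frac34$. Thus $\cav_D[v_S](\frac12)=v_S(\frac12)=0$, and $\val(G)=0$ by Theorem~\ref{th:class}.
\end{proof}

\end{document}
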